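# Two Greedy Passes for Finding Diverse Elements in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sum-min* diversity of a set of points is the sum of their nearest-neighbor distances within the set. Bhaskara, Ghadiri, Mirrokni and Svensson proved that it can be approximated to a factor $1/8$ under any matroid constraint, by solving a linear program (LP) and applying dependent randomized rounding. We give a short combinatorial proof of their theorem, with a deterministic algorithm and the better factor $1/4$. The algorithm scans a list of balls twice: by increasing radius to assign weights, and by decreasing radius to delete balls. Its analysis uses only the triangle inequality and one standard property of the matroid greedy algorithm, which we also prove.

## 1 Introduction

Many selection tasks ask for a few items that differ substantially from one another. When the items are points of a metric space $(V,d)$, a natural way to score a selection $S$ is

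$$\textsf{sum-min}(S)=\sum_{u\in S} d(u,S\setminus u),\qquad\text{where } d(u,A)=\min_{v\in A}d(u,v).$$

This objective is also called *remote-pseudoforest*. Chandra and Halldórsson [6] gave a logarithmic approximation for it, and Bhaskara, Ghadiri, Mirrokni and Svensson [5] obtained the first constant factor. Their main theorem [5, Theorem 2] gives an expected ratio of $1/8$ under an arbitrary matroid constraint. For the constraint $|S|\le k$ with $k>8\log(1/\epsilon)/\epsilon^2$, a different rounding gives $(1-2\epsilon)/(2e)$ [5, Theorem 1]. Our goal is one elementary argument that implies both results.

**Known proofs.** The proof in [5] solves an LP whose variables are point-radius pairs. For matroids, it then relies on randomized swap rounding and its negative correlation theorem [7]. For cardinality constraints, it uses independent rounding and a Chernoff bound.

Mahabadi and Narayanan [9] later gave a simpler, deterministic $O(1)$-approximation based on nets and dynamic programming. Their result concerns choosing exactly $k$ points, and does not cover matroids. For matroids, recent work [10] still cites the LP algorithm and its factor $1/8$.

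**Our contributions.**

- We give a deterministic $1/4$ approximation under any matroid constraint (Theorem 1). Since $1/4>1/(2e)>1/8$, this implies both theorems above, with no restriction on $k$.
- The proof needs no LP, rounding theorem or probability. It compares both the optimum and the output with one number $F$ computed by the algorithm, and each comparison takes a few lines.
- The extensions in [5] to near duplicates, concave objectives and coverage follow directly.

**Origin of the ideas.** From [5] we take the balls of half the nearest-neighbor radius, the observation that they are disjoint, and the rule that a larger ball removes a center lying inside it.

Our first pass is an instance of the local ratio method [3, 4], which has long been used for ordered conflict graphs [1, 13]. It is closest to the matroid intersection algorithm of Garg, Jordan and Svensson [8], which builds on Paz and Schwartzman [12]. In particular, our gains and Lemmas 1 and 2 follow the pattern of [8, Lemmas 3 and 4]. Baek and Ma [2] also reduce an element's weight by a price for the elements it blocks, in a prophet inequality for a matroid together with a conflict graph. Their prices come from a fractional solution.

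What we add is the application to diversity, and the second pass. The usual way to finish a local ratio algorithm is to add elements greedily in reverse order. This fails for matroids, as shown in [8], where a kernel theorem for two matroids is used instead. Our separation constraint is not a matroid. We show that *deleting* elements in reverse order suffices here.

### 1.1 Notation and Preliminaries

We write $n=|V|$, $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$. For a vector $w$, we write $w(A)=\sum_{i\in A}w_i$.

**Small sets.** As in [5], the empty set has value $0$, and a singleton $\{u\}$ has value $d(u,\emptyset):=\max_{v\in V}d(u,v)$. Section A of the supplement shows that Theorem 1 also holds if singletons have value $0$.

**Matroid constraints.** The feasible sets are the independent sets of a matroid $\mathcal M=(V,\mathcal I)$, and $\textsf{opt}=\max_{I\in\mathcal I}\textsf{sum-min}(I)$. We assume only that independence can be tested efficiently. The one fact we need is the classical submodularity of the weighted rank function.

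**Lemma 1.** *Given real weights $z$ on the elements of a matroid, let $f(X)=\max\{z(J): J\subseteq X \text{ independent}\}$. Then $f$ can be evaluated greedily, and whenever $j\in X\subseteq Y$,*

$$0\le f(Y)-f(Y\setminus j)\le f(X)-f(X\setminus j).$$

*Proof.* The first inequality is immediate. For $t>0$, let $X_t=\{i\in X:z_i>t\}$. Every independent $J\subseteq X$ satisfies

$$z(J)\le\int_0^\infty|J\cap X_t|\,dt\le\int_0^\infty \operatorname{rank}(X_t)\,dt.$$

The greedy algorithm scans the positive-weight elements of $X$ from heaviest to lightest, keeping those that preserve independence. It picks a basis of every $X_t$, so it attains equality, and the last integral is $f(X)$.

Now $\operatorname{rank}(X_t)-\operatorname{rank}(X_t\setminus j)$ is $1$ if $z_j>t$ and $j\notin\operatorname{span}(X_t\setminus j)$, and is $0$ otherwise. Enlarging $X$ cannot increase this difference. Integrating over $t$ completes the proof. $\square$

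## 2 The Two-Pass Algorithm for Matroid Constraints

We treat general matroids directly. A cardinality constraint is the special case of a uniform matroid.

**Theorem 1.** *For every finite metric space $(V,d)$ and matroid $\mathcal M=(V,\mathcal I)$, a set $S\in\mathcal I$ with $\textsf{sum-min}(S)\ge \textsf{opt}/4$ can be found in deterministic polynomial time.*

A *candidate* is a center-radius pair $(u,d(u,v)/2)$ with $u,v\in V$. List the candidates as $(c_1,r_1),\dots,(c_m,r_m)$, where $m\le n^2$ and $r_1\le\dots\le r_m$, and identify each with its index. Candidate $j$ *blocks* the earlier candidates whose centers lie in its open ball, namely those in

$$B_j=\{\,i<j:\ d(c_i,c_j)<r_j\,\}.$$

Call a set of candidates *independent* if their centers are distinct and form a member of $\mathcal I$. This defines a matroid on $[m]$: it is $\mathcal M$ with each point replaced by parallel copies.

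The algorithm gives each candidate a *weight* $z_j$ and a *gain* $g_j$. Below, $f$ is the function of Lemma 1 for this matroid and the weights $z$. A candidate's weight is its radius minus the gains of the candidates it blocks. Its gain is the amount by which it increases $f$.

---

procedure $\textsf{two-pass}(V,d,\mathcal M)$

1. For $j=1,\dots,m$, set $z_j=r_j-g(B_j)$, and then $g_j=f([j])-f([j-1])$.
2. Start with $X=[m]$. For $j=m,\dots,1$, delete $j$ from $X$ if
   - (a) $j\in B_\ell$ for some $\ell\in X$, or
   - (b) $f(X\setminus j)=f(X)$.
3. Let $T$ be the final $X$, and return $S=\{c_j:j\in T\}$.

---

Step 1 is well defined, because $z_j$ depends only on earlier gains, and $f([j])$ only on $z_1,\dots,z_j$.

**Running time.** The procedure runs the greedy algorithm $O(n^2)$ times, on at most $n^2$ elements each time. All weights and gains are integer combinations of the radii, and $0\le g_j\le r_j$. So for rational distances, their bit lengths stay polynomial.

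**Analysis.** Let $F=f([m])$. The gains are nonnegative and their sum telescopes, so $g([m])=F$. By the definition of the weights, every $J\subseteq[m]$ satisfies

$$r(J)=z(J)+\sum_{j\in J}g(B_j). \tag{1}$$

We apply this identity first to an optimal solution, and then to $T$.

**Lemma 2.** *We have $\textsf{opt}\le 4F$.*

*Proof.* Let $O\in\mathcal I$ be optimal, and let $J$ consist of the candidates $(u,d(u,O\setminus u)/2)$ for $u\in O$. Then $r(J)=\textsf{opt}/2$. Since $J$ is independent, $z(J)\le F$.

Distinct $j,\ell\in J$ satisfy $d(c_j,c_\ell)\ge 2\max(r_j,r_\ell)\ge r_j+r_\ell$, so $B_j$ and $B_\ell$ are disjoint by the triangle inequality. Hence $\sum_{j\in J}g(B_j)\le g([m])=F$. Now (1) gives $\textsf{opt}/2\le 2F$. $\square$

**Lemma 3.** *The set $T$ is independent, and $r(T)\ge F$.*

*Proof.* Let $j\in T$. When step 2 examined $j$, we had $T\subseteq X$ and $f(X)>f(X\setminus j)$. Lemma 1 therefore gives $f(T)>f(T\setminus j)$. So an independent subset of $T$ attaining $f(T)$ must contain every $j\in T$. That is, $T$ is independent and $f(T)=z(T)$.

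Thus $f(X)$ falls from $F$ to $z(T)$ during step 2. Deletions by rule (b) do not change it. When $j$ is deleted by rule (a), we still have $[j]\subseteq X$, so by Lemma 1 the drop is at most $f([j])-f([j-1])=g_j$. Moreover, $j\in B_\ell$ for some $\ell>j$ that has already been examined and kept, so $\ell\in T$. Summing the drops gives

$$F-z(T)\le\sum_{\ell\in T}g(B_\ell).$$

By (1), this says that $F\le r(T)$. $\square$

*Proof of Theorem 1.* By Lemma 3, the centers of $T$ are distinct and $S\in\mathcal I$. If $i<j$ both lie in $T$, then rule (a) did not delete $i$, so $d(c_i,c_j)\ge r_j\ge r_i$. Hence $d(c_j,S\setminus c_j)\ge r_j$ for every $j\in T$. This also holds when $|T|=1$, since $r_j\le\max_v d(c_j,v)$. Lemmas 3 and 2 now give

$$\textsf{sum-min}(S)\ \ge\ r(T)\ \ge\ F\ \ge\ \textsf{opt}/4. \qquad\square$$

**Direct Extensions.** Both variants considered in [5, Section 2] carry over.

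(1) To avoid near duplicates, keep only the candidates of radius at least $\tau/2$. The output points are then at least $\tau/2$ apart. The proof of Lemma 2 applies to any $O\in\mathcal I$ with two or more points and pairwise distances at least $\tau$. So the output has at least a quarter of the value of every such $O$.

(2) Suppose the objective is $\sum_{u\in S}h(d(u,S\setminus u))$, where $h$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Use $z_j=h(r_j)-g(B_j)$ in step 1. The two lemmas then give $\sum_{j\in J}h(r_j)\le 2F\le 2\sum_{j\in T}h(r_j)$. Since $h(2r)\le 2h(r)$, the ratio is again $1/4$.

## 3 Additional Objectives

Suppose each point $u$ covers a finite set $C_u$ of topics. Theorem 3 of [5] obtains, in expectation, $1/8$ of the diversity and $1/16$ of the coverage of a benchmark solution, with expected size at most $k$. The factor $1/4$ leaves enough room to recover this with one coin flip.

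**Corollary 1.** *There is a randomized polynomial time algorithm whose output $S$ always has at most $k$ points and satisfies, for every $S^*\subseteq V$ with $|S^*|\le k$,*

$$\mathbb E[\textsf{sum-min}(S)]\ge\frac{\textsf{sum-min}(S^*)}{8},\qquad \mathbb E\Big|\bigcup_{u\in S}C_u\Big|\ge\frac{1-1/e}{2}\,\Big|\bigcup_{u\in S^*}C_u\Big|.$$

*Proof.* With probability $1/2$, return the set given by Theorem 1 for the constraint $|S|\le k$. Otherwise, run $k$ steps of the greedy algorithm for maximum coverage, which covers at least $1-1/e$ times as many topics as any $k$ of the sets do [11]. Both objectives are nonnegative, so the bounds follow. $\square$

As in [5], these bounds hold in expectation, and a single output need not meet both.

**Conclusions.** Two passes over a sorted list of balls give a $1/4$ approximation for sum-min diversity under any matroid constraint. A separate hardness result of [5], which we neither use nor reprove, rules out constant factors above $1/2$ under the planted clique conjecture. We leave open the gap between $1/4$ and $1/2$.

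# Supplementary Material

## A Singletons of Value Zero

This section is needed only if, unlike [5], one gives singletons the value $0$. First remove the loops of $\mathcal M$ from $V$. If the rank is at most one, then $\textsf{opt}=0$. Otherwise, return the better of the output of $\textsf{two-pass}$ and the farthest independent pair.

It suffices to show that this pair has value at least $d(u,v)$ for all distinct $u,v\in V$. It is then as good as any singleton under the convention of Section 1.1, and the guarantee of Theorem 1 carries over.

If $\{u,v\}$ is independent, it has value $2d(u,v)$. Otherwise $u$ and $v$ are parallel, and any $w$ outside their span makes both $\{u,w\}$ and $\{v,w\}$ independent. By the triangle inequality, one of these two pairs is at distance at least $d(u,v)/2$, and so has value at least $d(u,v)$. $\square$
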